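\documentclass[a4paper, twocolumn, 10pt]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\var}{\mathbb{V}}
\newcommand{\ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Traps in barren plateaus follow from a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local minima and barren plateaus both obstruct the training of variational quantum algorithms, and a theorem of Nemkov, Kiktenko and Fedorov links the two. In a circuit of Clifford gates and Pauli rotations, a random point that minimizes one Pauli term is very likely an approximate local minimum of the whole loss, provided that the other terms stay on their plateaus. At a random Clifford point, the tolerance in this statement can be set to zero. We give a simpler proof of the theorem. The original proof rests on a formula for averaging over Clifford points and on a separate concentration theorem. We replace both by a one-line union bound over trigonometric monomials. The resulting bounds on the failure probability are explicit, and the one for Clifford points is optimal up to a constant factor.
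\end{abstract}

\maketitle

\section{Introduction} \label{sec intro}

A variational quantum algorithm (VQA) tunes the angles of a quantum circuit to minimize the expectation value of an observable~\cite{Cerezo2021}. The optimizer may stop in one of many poor \textit{local minima} (LM)~\cite{Anschuetz2022}. It may also start on a \textit{barren plateau} (BP), where the loss varies by an amount exponentially small in the number of qubits~\cite{McClean2018}.

Nemkov, Kiktenko and Fedorov~\cite{Nemkov2024} showed how the second obstacle creates the first. Fix some of the angles so that one Pauli term of the loss is minimal, and suppose that the other terms have a BP in the angles left free. Their main result (Thm.~2 of Ref.~\cite{Nemkov2024}) says that random free angles then give an approximate local minimum with overwhelming probability. If the free angles are random multiples of $\pi/2$, the first- and second-order conditions for a minimum even hold exactly.

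Most of their proof serves this last claim. They show that a trigonometric polynomial of degree two in each angle has the same average over all angles as over Clifford points, and that the squared loss is such a polynomial. From this they derive a concentration theorem at Clifford points, with one statement each for the loss, the gradient and the Hessian, and apply it to the restricted circuit. Related reductions to Clifford averages appear in Refs.~\cite{Heyraud2023, Letcher2024}, and the follow-up work~\cite{Nemkov2025} relies on the same formula. We know of no other proof of the theorem.

Here we observe that no average over Clifford points has to be computed. A product of sines and cosines of $d$ different angles has mean square $2^{-d}$, and it is also non-zero at a random Clifford point with probability $2^{-d}$. By the union bound, an integer combination of such products is non-zero with probability at most its mean square. Every derivative of a Pauli term is an integer combination of this kind, so the bound applies directly to the quantities that have to vanish.

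The other ingredients are known. The expansion in sines and cosines and its norm are described in Ref.~\cite{Nemkov2023}, see also Ref.~\cite{Fontana2023}. The parameter-shift rule~\cite{Mitarai2018, Schuld2019} was used to bound derivatives on a BP in Refs.~\cite{Cerezo2020, Arrasmith2021}. Its application to the fixed angles, and the separation of one term from the rest, are taken from Ref.~\cite{Nemkov2024}. We prove all that we use. The complete argument consists of the two lemmas in Sec.~\ref{sec cvqa} and of Secs.~\ref{sec single} and~\ref{sec approximate}. Sec.~\ref{sec conventions} and the appendix concern only how the original statement must be read.

\section{Barren plateaus} \label{sec bp}

\subsection{Definition}

For an $n$-qubit state $\rho$, a circuit $U(\pmb\phi)$ with angles $\pmb\phi=(\phi_1,\dots,\phi_m)$, and a real combination $\sum_j c_jP_j$ of Pauli strings, the loss function is
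\begin{align}
L&=\sum_j L_j\ , \qquad L_j=c_j\ell_j\ ,\\
\ell_j(\pmb\phi)&=\operatorname{Tr}\left[\rho\,U^\dagger(\pmb\phi)P_jU(\pmb\phi)\right] .
\end{align}
Both $m$ and the number of terms are at most $poly(n)$. The symbols $\ex$ and $\var$ always refer to independent angles uniform in $[0,2\pi)$. A function has a BP if its variance is $\mathcal{O}(b^{-n})$ for some $b>1$.

\subsection{Clifford VQAs} \label{sec cvqa}

In a \textit{Clifford VQA}~\cite{Nemkov2024}, $\rho$ is a stabilizer state, and each gate is either a fixed Clifford gate or a rotation $e^{-iG_k\phi_k/2}$ generated by a Pauli string $G_k$. Each angle occurs in one gate only. A \textit{Clifford point} is a vector with entries in $\{0,\pi/2,\pi,3\pi/2\}$, and random Clifford points are drawn uniformly.

A \textit{monomial} $M$ is a product containing, for each $k$, one of the factors $1$, $\cos\phi_k$, $\sin\phi_k$. We write $|M|$ for the number of its non-constant factors. An \textit{integer polynomial} is a combination of monomials with integer coefficients. It remains one if we differentiate it, or if we set some angles to multiples of $\pi/2$.

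\begin{lemma}[Integer coefficients~\cite{Nemkov2023}] \label{lemma integer}
In a Clifford VQA, every $\ell_j$ is an integer polynomial.
\end{lemma}

To see this, conjugate $P_j$ by the gates one at a time. A Clifford gate sends a Pauli string $P$ to a Pauli string, up to sign. The $k$th rotation fixes $P$ if $G_k$ and $P$ commute, and otherwise acts as
\begin{align}
P\ \mapsto\ \cos\phi_k\,P+\sin\phi_k\,(iG_kP)\ ,
\end{align}
where $iG_kP$ is again a Pauli string up to sign. Thus $U^\dagger P_jU$ is a sum of terms $\pm M P$. The lemma follows, since $\operatorname{Tr}[\rho P]\in\{0,\pm1\}$ for a stabilizer state.

\begin{lemma}[Union bound] \label{lemma union}
For an integer polynomial $g$ and a random Clifford point $\pmb\phi_c$,
\begin{align}
\Pr[g(\pmb\phi_c)\neq0]\le\ex[g^2]\ .
\end{align}
\end{lemma}

Write $g=\sum_M a_MM$ with distinct monomials $M$ and non-zero integers $a_M$. If $g$ is non-zero at a point, so is one of these monomials. A sine or cosine vanishes at half of the Clifford angles, so
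\begin{align}
\Pr[g(\pmb\phi_c)\neq0]\le\sum_M2^{-|M|}\le\sum_Ma_M^22^{-|M|}\ . \label{union}
\end{align}
The right side equals $\ex[g^2]$, because $1,\cos,\sin$ are orthogonal with mean squares $1,\frac12,\frac12$. This proves the lemma.

\section{Traps in barren plateaus} \label{sec traps}

\subsection{Minimizing a single Pauli term} \label{sec single}

As in Ref.~\cite{Nemkov2024}, a point is an \textit{$\epsilon$-approximate local minimum} of $f$ if $|\partial_kf|\le\epsilon$ for all $k$ and no eigenvalue of the Hessian of $f$ is below $-\sqrt\epsilon$.

Single out one term $L_i$, and let $R_i=L-L_i$ be the remainder. Since $|\ell_i|\le1$, a point with $L_i=-|c_i|$ minimizes $L_i$ globally. There $L_i$ has zero gradient and a positive semidefinite Hessian. Hence, if such a point is an $\epsilon$-approximate local minimum of $R_i$, it is one of $L$ too, and we only need to study $R_i$.

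Split the angles as $\pmb\phi=(\pmb\theta,\pmb\varphi)$, where $\pmb\theta$ will be fixed at a Clifford point $\pmb\theta_*$ and $\pmb\varphi$ is free. We measure the size of a function along the free directions by
\begin{align}
\Delta[f]=\max_{\pmb\theta}\ \ex_{\pmb\varphi}\left[f(\pmb\theta,\pmb\varphi)^2\right] , \label{delta}
\end{align}
where $\pmb\theta$ runs over the Clifford points that differ from $\pmb\theta_*$ in at most two entries.

\subsection{Approximate local minima} \label{sec approximate}

\begin{theorem}[Approximate local minima] \label{thm minima}
Consider a Clifford VQA with $m$ angles, and a Clifford point $\pmb\theta_*$ such that $L_i(\pmb\theta_*,\pmb\varphi)=-|c_i|$ for all $\pmb\varphi$.

(i) Let $\epsilon>0$ and let $\pmb\varphi$ be uniformly random. The probability that $(\pmb\theta_*,\pmb\varphi)$ is not an $\epsilon$-approximate local minimum of $L$ is at most
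\begin{align}
\left(\frac{m}{\epsilon^2}+\frac{m^2}{\epsilon}\right)\Delta[R_i]\ . \label{bound i}
\end{align}

(ii) Let $\pmb\varphi_c$ be a random Clifford point. The probability that $(\pmb\theta_*,\pmb\varphi_c)$ is not a $0$-approximate local minimum of $L$ is at most
\begin{align}
\frac{m(m+3)}{2}\sum_{j\neq i}\Delta[\ell_j]\ . \label{bound ii}
\end{align}
If all $qc_j$ are integers for some $q>0$, the sum may be replaced by $q^2\Delta[R_i]$.
\end{theorem}

The hypothesis on $L_i$ is the first assumption of Thm.~2 in Ref.~\cite{Nemkov2024}. The other two assumptions there say that the remaining terms have a BP in $\pmb\varphi$, and keep it when one or two fixed angles are changed. With the conventions of that work (see Sec.~\ref{sec conventions}), they make the quantities $\Delta$ exponentially small. Bounds~\eqref{bound i} and~\eqref{bound ii} then give the success probabilities $1-\mathcal{O}(\epsilon^{-2}b^{-n})$ and $1-\mathcal{O}(b^{-n})$ claimed there. The further assumption that $L$ itself has a BP is not needed.

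We turn to the proof. Let $D$ be any of the $m(m+3)/2$ partial derivatives of first or second order, and let $f$ be a real combination of monomials. The shift rule
\begin{align}
\partial_kf(\pmb\phi)=\tfrac12f\left(\pmb\phi+\tfrac\pi2\pmb e_k\right)-\tfrac12f\left(\pmb\phi-\tfrac\pi2\pmb e_k\right) , \label{shift}
\end{align}
with $\pmb e_k$ the $k$th unit vector, holds because it holds for $1$, $\cos$ and $\sin$. So $Df$ is the arithmetic mean of two or four terms $\pm f(\pmb\phi+\pmb s)$, where each $\pmb s$ moves at most two angles by multiples of $\pi/2$. The square of a mean is at most the mean of the squares, and moving a free angle does not change its distribution. Therefore
\begin{align}
\ex_{\pmb\varphi}\left[(Df)(\pmb\theta_*,\pmb\varphi)^2\right]\le\Delta[f]\ . \label{derivative}
\end{align}
By Lemma~\ref{lemma integer}, this applies to $R_i$ and to every $\ell_j$.

For statement (i), evaluate at $(\pmb\theta_*,\pmb\varphi)$ the quantity
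\begin{align}
W=\frac1{\epsilon^2}\sum_k(\partial_kR_i)^2+\frac1\epsilon\sum_{k,l}(\partial_k\partial_lR_i)^2\ . \label{W}
\end{align}
The second sum equals the sum of the squared eigenvalues of the Hessian. Thus the point is an $\epsilon$-approximate local minimum of $R_i$, and so of $L$, whenever $W\le1$. Markov's inequality gives $\Pr[W>1]\le\ex[W]$, and by Eq.~\eqref{derivative} this is at most~\eqref{bound i}.

For statement (ii), note that $(D\ell_j)(\pmb\theta_*,\pmb\varphi)$ is an integer polynomial in $\pmb\varphi$. Lemma~\ref{lemma union} and Eq.~\eqref{derivative} give
\begin{align}
\Pr\left[(D\ell_j)(\pmb\theta_*,\pmb\varphi_c)\neq0\right]\le\Delta[\ell_j]\ . \label{vanish}
\end{align}
Summing over $D$ and $j\neq i$, we find that the gradient and Hessian of $R_i$ vanish except with probability at most~\eqref{bound ii}. If all $qc_j$ are integers, we can use the single integer polynomial $qR_i$ in place of the $\ell_j$. The proof is complete.

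\subsection{Conventions and exceptions} \label{sec conventions}

The proof in Ref.~\cite{Nemkov2024} uses three conventions that its theorem does not spell out. We have adopted the same three. None can simply be dropped, because the statement would become false, as the examples in App.~\ref{app exceptions} show.

\begin{itemize}
\item \textit{Plateaus are centered at zero.} Ref.~\cite{Nemkov2024} sets means to zero, so that variances are mean squares, as in Eq.~\eqref{delta}. Once some angles are fixed this is a real condition, since the mean over $\pmb\varphi$ may have a slope in $\pmb\theta$.

Our proof also shows what variance bounds alone imply. Subtracting $\ex_{\pmb\varphi}[\ell_j]$ from $\ell_j$ deletes the monomials without free angles and leaves an integer polynomial. So Thm.~\ref{thm minima}, with variances in Eq.~\eqref{delta}, holds for $L-\ex_{\pmb\varphi}[R_i]$.

\item \textit{At Clifford points, the BP is assumed term by term.} Ref.~\cite{Nemkov2024} applies the BP assumption to each Pauli term with unit coefficient, as does Eq.~\eqref{bound ii}. We need this only in statement (ii). Even there, a BP of the sum $R_i$ suffices if the coefficients have a common denominator $q=poly(n)$.

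\item \textit{Polynomial factors are absorbed into $b$.} Ref.~\cite{Nemkov2024} does this when summing over terms and over derivatives. It is harmless, as $poly(n)\,b_0^{-n}=\mathcal{O}(b^{-n})$ for $1<b<b_0$.
\end{itemize}

Finally, in the relevant range $\epsilon\le1$, bound~\eqref{bound i} is at most $2m^2\epsilon^{-2}\Delta[R_i]$, which has the claimed dependence on $\epsilon$. This dependence extends to all $\epsilon$ if $C=\sum_j|c_j|$ is polynomial. Indeed, Eq.~\eqref{shift} bounds the norm of the Hessian of $R_i$ by $mC$. For $\epsilon\ge m^2C^2$ the second sum in Eq.~\eqref{W} can therefore be omitted, and for smaller $\epsilon$ we have $\epsilon^{-1}\le m^2C^2\epsilon^{-2}$.

\section{Discussion} \label{sec disc}

We have derived the theorem of Ref.~\cite{Nemkov2024} from a single property of Clifford VQAs, namely that their Pauli terms are integer polynomials. Because this property survives both differentiation and the fixing of Clifford angles, one inequality covers gradients and Hessians, in fixed and free directions alike.

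The concentration theorem of Ref.~\cite{Nemkov2024} (Thm.~1 there) is no longer a step in the proof, but it follows at once. Take all angles to be free, and use $\ell_j-\ex[\ell_j]$ in Lemma~\ref{lemma union} and Eq.~\eqref{vanish}. Each of the events $L(\pmb\phi_c)\neq\ex[L]$ and $(DL)(\pmb\phi_c)\neq0$ then has probability at most $\sum_j\var[\ell_j]$.

The union bound also asks less of the sampling than the averaging formula does. It needs only independent angles for which each sine and each cosine vanishes with probability one half. Statement (ii) thus holds unchanged for free angles drawn uniformly from $\{0,\pi/2\}$, where the averaging formula fails already for $\cos\phi$.

Our argument does not decide which circuits keep their BPs after one term is optimized, a question studied in Refs.~\cite{Nemkov2024, Nemkov2025}. Nor does it address the conjecture of Ref.~\cite{Nemkov2024} on exact LM, since a $0$-approximate local minimum may be unstable at higher order.

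\appendix

\section{Exceptions} \label{app exceptions}

All examples use $n=2r+1$ qubits prepared in $|0\rangle$. The last qubit is idle. Each of the others undergoes one $Y$ rotation, with angles $\theta_1,\dots,\theta_r,\varphi_1,\dots,\varphi_r$. A qubit rotated by $\phi$ has $\langle Z\rangle=\cos\phi$ and $\langle X\rangle=\sin\phi$, so every monomial is the expectation value of a Pauli string. We take $\pmb\theta_*=0$ and write
\begin{align}
L_i=-\prod_{l=1}^r\cos\theta_l\ ,\qquad S_k=\sin\theta_k\prod_{l\neq k}\cos\theta_l\ .
\end{align}
In each example $\var[L]\le2^{1-r}$, so the full loss has a BP.

\subsection{A plateau with a sloping mean}

Let $R_i=S_1$. Its variance over $\pmb\varphi$ is zero for every $\pmb\theta$, yet $\partial_{\theta_1}L(\pmb\theta_*,\pmb\varphi)=1$ for all $\pmb\varphi$. Small variances alone therefore imply neither statement of the theorem.

\subsection{A plateau of the sum only}

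Let $R_i=2^{-r}\sin\varphi_1$. It has zero mean and $\Delta[R_i]<4^{-r}$, but $\partial_{\varphi_1}L\neq0$ at half of the Clifford points. So a BP of $R_i$ does not imply statement (ii) for arbitrary coefficients. A lower bound on the $|c_j|$ does not help, because the observable $(1+2^{-r})X_{r+1}-X_{r+1}Z_n$ gives the same $R_i$.

\subsection{Growing prefactors}

Let $R_i=\prod_{k=1}^r\cos\varphi_k$, a single Pauli term with $\Delta[R_i]=2^{-r}$. With probability $\binom r22^{-r}$, exactly two of its factors vanish at a random Clifford point. The Hessian of $L$ in those two angles then has zero diagonal and off-diagonal entry $\pm1$, so it is indefinite. Since $m=2r$, bound~\eqref{bound ii} is optimal up to a constant factor.

The prefactor in statement (i) cannot be constant either. Choose $K=\lfloor r/d\rfloor$ disjoint blocks of $d$ free angles, let $g_k$ be the product of the cosines in block $k$, and put
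\begin{align}
R_i=a\sum_{k=1}^KS_k\,g_k\ ,\qquad a^2=2^{d-r}\ ,\qquad\epsilon=\frac a2\ .
\end{align}
For every $\pmb\theta$ we have $\ex_{\pmb\varphi}[R_i^2]=2^{-r}\sum_kS_k^2\le2^{-r}$, so $\epsilon^{-2}\Delta[R_i]\le2^{2-d}$. On the other hand, $\partial_{\theta_k}L(\pmb\theta_*,\pmb\varphi)=ag_k$ for $k\le K$. The events $|g_k|>1/2$ are independent, with a positive probability that depends only on $d$. If $d$ tends to infinity slowly enough with $r$, the failure probability tends to one, while $\epsilon^{-2}\Delta[R_i]$ tends to zero.

\end{document}
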